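\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BL}{\mathrm{BL}^m}
\newcommand{\Smat}{\bm{S}}
\newcommand{\Pol}{\mathcal{P}_{m-1}}
\newcommand{\SZ}{\mathcal{S}_Z}
\newcommand{\Bm}{\mathcal{B}_m}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The price of knots in low rank thin plate spline smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A thin plate spline of order $m>d/2$ in $d$ variables can be approximated at low rank by choosing knots or by truncating an eigenbasis. Bach (2026) showed that the truncated Demmler-Reinsch basis (TDRB) gives a best rank $k$ approximation of the smoother matrix. We ask how many freely placed knots are needed to be equally accurate, in spectral norm and for all smoothing parameters. Suppose that the inputs fill a bounded Lipschitz domain according to a positive continuous density, at a resolution finer than $k^{-1/d}$. We prove that the answer is $\{\rho+o(1)\}k$ as $k\to\infty$, where $\rho$ depends only on $m$ and $d$. For $d=1$ we have $\rho=1$. Our main result is that $\rho\geq 1+cd/m$ for all $d\geq2$, with an absolute constant $c>0$. Thus no placement of knots is asymptotically optimal for multivariate smoothing. For $m\geq d$ the bound on $\rho-1$ is sharp up to a factor of order $\log(2m/d)$, and in the plane $\rho<1.103$. For $d\geq 2$ a strict loss also occurs in every unitarily invariant norm, at each single smoothing parameter of order $k^{-2m/d}$ or larger. As a by-product, we show that the $L^2$ sampling numbers of $H^m$, with its rotation invariant norm, have an asymptotic constant that does not depend on the shape of the domain.
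\end{abstract}

\section{Knots and eigenbases for thin plate spline smoothing}

Consider responses $y_1,\dots,y_n\in\R$ observed at distinct inputs $x_1,\dots,x_n\in\R^d$, and fix an integer $m>d/2$. The thin plate spline \citep{duchon,wahba} minimizes
\begin{align}\label{PSS}
\frac1n\sum_{i=1}^n\{y_i-f(x_i)\}^2+\lambda J_m(f),\qquad J_m(f)=\sum_{|\nu|=m}\frac{m!}{\nu!}\int_{\R^d}|D^\nu f|^2,
\end{align}
over the Beppo Levi space $\BL$ of continuous functions with $J_m(f)<\infty$. The penalty vanishes on the space $\Pol$ of polynomials of degree less than $m$, whose dimension we denote by $M$. A set is unisolvent if no nonzero element of $\Pol$ vanishes on it, and we assume this of the inputs. The fitted values are $\Smat_\lambda y$ with an $n\times n$ smoother matrix $\Smat_\lambda$.

For large $n$ one usually minimizes \eqref{PSS} over a small subspace. The traditional choice is the space $\SZ$ of natural thin plate splines with knots in a finite unisolvent set $Z\subset\R^d$. It consists of the interpolants of smallest $J_m$ to arbitrary data on $Z$ and has dimension $|Z|$. We write $\Smat^Z_\lambda$ for the resulting smoother matrix. The knots may be a grid, a random subset of the inputs \citep{kimgu}, or the result of a search.

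\citet{wood} proposed to avoid knots by truncating an eigendecomposition, and \citet{bach} identified the optimal truncation. Let $(f,g)_n=n^{-1}\sum_if(x_i)g(x_i)$ with seminorm $\|\cdot\|_n$, and let $\Bm$ be the bilinear form of $J_m$. A Demmler-Reinsch basis $\varphi_1,\dots,\varphi_n$ of the natural splines with knots at all inputs satisfies
\[
(\varphi_j,\varphi_l)_n=\delta_{j,l},\qquad \Bm(\varphi_j,\varphi_l)=\gamma_j\delta_{j,l},\qquad 0=\gamma_1=\dots=\gamma_M<\gamma_{M+1}\leq\dots\leq\gamma_n .
\]
The TDRB smoother uses the span of $\varphi_1,\dots,\varphi_k$. Its matrix $\Smat^k_\lambda$ keeps the $k$ largest of the eigenvalues $1/(1+\lambda\gamma_j)$ of $\Smat_\lambda$, so it is a best rank $k$ approximation for every $\lambda$ \citep[Proposition 1]{bach}.

This does not settle whether eigenbases are better than knots. In the simulations of \citet{bach} they improve on \emph{random} knots, but well chosen knots might close the gap. On an interval this is what happens: \citet{melkman} showed that spline spaces with suitable knots attain the $L^2$ widths of Sobolev classes exactly, just as eigenspaces do.

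In several variables the question belongs to the comparison of function values with arbitrary linear measurements; see \citet{kriegullrich} for a survey. The upper bounds of \citet{dku} and \citet{chkifa} show that function values lose at most a constant factor for Sobolev spaces. They do not say whether the factor can be one. \citet[Remark 11]{novak} asked whether the asymptotic constant is independent of the shape of the domain. Related obstructions are known in Fourier analysis: a ball of dimension $d\geq2$ has no orthogonal basis of exponentials \citep{ikp} and, by recent work of \citet{wan} and \citet{ortega}, no Riesz basis of exponentials. \citet{huang} deduces that stable sampling of spherical polynomials requires redundancy. These results assume bounded condition numbers. Knots are subject to no such condition and may cluster arbitrarily, and our proofs do not use these results.

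This paper makes the following contributions, under the design assumptions of Section~\ref{sec:price}.
\begin{itemize}
\item We show that matching the rank $k$ TDRB smoother takes $\{\rho(m,d)+o(1)\}k$ knots. The constant depends neither on the domain nor on the density of the inputs.
\item We prove that $\rho(m,d)-1$ is at least an absolute constant times $d/m$ whenever $d\geq 2$. For $m\geq d$ this is the correct order up to a logarithm.
\item We show that, for $d\geq2$, knots also lose a constant factor at a single smoothing parameter of the usual size, and in Frobenius norm as well as spectral norm.
\item We prove that $10.3\%$ additional knots suffice asymptotically in the plane.
\end{itemize}

Section~\ref{sec:price} defines the price of knots and states the lower bounds. Section~\ref{sec:placing} gives upper bounds, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in Appendix~\ref{sec:appendix}.

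\section{The price of knots}\label{sec:price}

Throughout we put
\[
\theta=\frac d{2m}\in(0,1),\qquad v_d=\frac{\text{volume of the unit ball of }\R^d}{(2\pi)^d}.
\]
A basis is normally set up before $\lambda$ is selected. We therefore ask the knots to work for all $\lambda$.

\begin{definition}\label{def:match}
Let $M\leq k<n$. A finite unisolvent set $Z\subset\R^d$ matches rank $k$ if, in spectral norm,
\[
\|\Smat_\lambda-\Smat_\lambda^Z\|_2\leq\|\Smat_\lambda-\Smat^k_\lambda\|_2=\frac1{1+\lambda\gamma_{k+1}}\quad\text{for all }\lambda>0 .
\]
We denote the smallest size of such a set by $q_n(k)$.
\end{definition}

Clearly $k\leq q_n(k)\leq n$. The limit of $q_n(k)/k$ is described by a problem that involves no data.

\begin{definition}\label{def:pin}
A set $Z$ pins an open set $U\subseteq\R^d$ if $\int u^2\leq J_m(u)$ for all $u\in H^m_0(U)$ that vanish on $Z$. Let $\nu(L)$ be the smallest size of a set that pins $(0,L)^d$. The price of knots is
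\[
\rho(m,d)=\sup_{L>0}\frac{\nu(L)}{v_dL^d}.
\]
\end{definition}

For $m=d=2$, pinning means that a plate supported at the points of $Z$ has no vibration mode below a given frequency. Our assumptions on the design are the following.
\begin{itemize}
\item[B1)] The inputs are distinct, unisolvent and lie in a bounded Lipschitz domain $\Omega\subset\R^d$. The function $p$ is a probability density on $\Omega$ that is continuous and positive on $\overline\Omega$.
\item[B2)] The rank $k=k_n$ tends to infinity. There is a map $T_n:\Omega\to\{x_1,\dots,x_n\}$ that sends $p$-probability $1/n$ to each input and satisfies $r_n=\operatorname{ess\,sup}_x|T_n(x)-x|=o(k_n^{-1/d})$.
\end{itemize}
For a regular grid in a cube, B2) allows any $k_n\to\infty$ with $k_n=o(n)$. For independent inputs with density $p$ and $d\geq2$, it holds almost surely if $k_n\to\infty$ and $k_n=o\{n/(\log n)^{3/2}\}$. Indeed, $r_n$ can then be taken of order $(\log n)^{3/4}n^{-1/2}$ for $d=2$ and $(\log n/n)^{1/d}$ for $d\geq3$ \citep{trillos}.

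\begin{theorem}\label{thm:limit}
We have $1\leq\rho(m,d)<\infty$. Under B1) and B2), $q_n(k_n)/k_n\to\rho(m,d)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

We will see that $\rho(m,1)=1$. The main result of the paper is that this fails in every other dimension.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that
\[
\rho(m,d)\geq1+c\,\theta\qquad\text{for all }d\geq2\text{ and all }m>d/2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The idea of the proof is as follows. Suppose that a large cube is pinned by barely more knots than there are frequencies in the unit ball. Then a typical wave with frequency just outside the ball can be cancelled on the knots, mainly by waves just inside it. A function that vanishes on the knots still does so after multiplication by a wave. We can therefore shift many of these cancellations to a common frequency and average them. The leading waves add up. The correcting waves average out, because shifted copies of a curved sphere hardly overlap. This produces functions vanishing on the knots at almost all frequencies on \emph{both} sides of the sphere, whereas pinning leaves room for only one side.

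One might suspect that the loss comes from asking for all $\lambda$ at once, or from the spectral norm. The next theorem shows that neither is the case, although its constants depend on $m$ and $d$.

\begin{theorem}\label{thm:single}
Let $d\geq2$ and $t_0>0$, and assume B1) and B2). There are constants $c_1=c_1(m,d)>0$ and $c_2=c_2(m,d,\Omega,p,t_0)>0$ such that the following holds for all large $n$, all $\lambda\geq t_0/\gamma_{k+1}$ and all finite unisolvent $Z\subset\R^d$.
\begin{enumerate}[i)]
\item If $|Z|\leq(1+c_1)k$, then at least $c_1k$ eigenvalues of $\Smat_\lambda-\Smat^Z_\lambda$ are not smaller than $1/\{1+(1-c_1)\lambda\gamma_{k+1}\}$.
\item If $|Z|\leq(1+c_2)k$, then $\|\Smat_\lambda-\Smat^Z_\lambda\|\geq(1+c_2)\|\Smat_\lambda-\Smat^k_\lambda\|$ for every unitarily invariant norm.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:single}.\end{proof}

Since $\gamma_{k+1}\asymp k^{2m/d}$, the condition on $\lambda$ holds in the rate optimal regime of \citet[Theorem 1]{bach}, where $\lambda\asymp n^{-2m/(2m+d)}$ and $k$ is at least of order $n^{d/(2m+d)}$. The statement is uniform in $Z$, so the knots may also depend on $\lambda$ and on the responses.

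Our results have a counterpart in approximation theory. Equip $H^m(\Omega)$ with the squared norm $\int_\Omega u^2+J_{m,\Omega}(u)$, where $J_{m,\Omega}$ is $J_m$ with the integrals restricted to $\Omega$. The sampling number
\[
g_k=\inf_{Z\subset\Omega,\ |Z|\leq k}\ \sup\{\|u\|_{L^2(\Omega)}:\ \|u\|_{H^m(\Omega)}\leq1,\ u|_Z=0\}
\]
is the smallest worst case error of recovery from $k$ function values. The approximation number $a_k$ is defined likewise with $k$ arbitrary continuous linear functionals.

\begin{corollary}\label{cor:sampling}
For every bounded Lipschitz domain $\Omega$ and every $m>d/2$,
\[
k^{m/d}g_k\to\{\rho(m,d)\,v_d\operatorname{vol}(\Omega)\}^{m/d}\qquad\text{and}\qquad g_k/a_k\to\rho(m,d)^{m/d}.
\]
For $d\geq2$ the last limit is at least $\sqrt{1+c}$, with the absolute constant $c$ of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

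This answers the question of \citet{novak} for $L^2$ approximation in $H^m$ with the above norm.

\section{Placing the knots}\label{sec:placing}

This section bounds the price from above. The proof of Theorem~\ref{thm:limit} turns a pinning pattern into knots by rescaling it locally, so that the density of the knots is proportional to $p^{\theta}$. On the line and in the plane, lattices are good patterns.

\begin{proposition}\label{prop:lattice}
We have $\rho(m,1)=1$ for all $m\geq1$, and $\rho(m,2)\leq2\sqrt3/\pi<1.103$ for all $m\geq2$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lattice}.\end{proof}

The first statement is an asymptotic version of the theorem of \citet{melkman}. In general dimension a bound follows directly from the barrier method for restricted invertibility of \citet{spielman}, in the form given by \citet{ravichandran}.

\begin{proposition}\label{prop:barrier}
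For any distinct unisolvent inputs, $M\leq k<n$ and $\tau>0$, rank $k$ is matched by a subset of the inputs of size at most $M+\lceil\sum_{j=1}^n(\gamma_{k+1}+\tau)/(\gamma_j+\tau)\rceil$. Consequently,
\[
\rho(m,d)\leq\frac{\pi\theta}{\sin(\pi\theta)}\,\theta^{-\theta}(1-\theta)^{-(1-\theta)} .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:barrier}.\end{proof}

\begin{remark}\label{rem}
We note two consequences.
\begin{enumerate}[a)]
\item Sharpness: For $m\geq d\geq2$, Theorem~\ref{thm:main} and Proposition~\ref{prop:barrier} give, with absolute constants,
\begin{align}\label{twosided}
c\,\theta\leq\rho(m,d)-1\leq C\,\theta\log(1/\theta).
\end{align}
\item Lattices: Suppose that a lattice $\Lambda$ pins $\R^d$, and let $\Lambda^*=\{b:b\cdot z\in2\pi\mathbb Z\text{ for all }z\in\Lambda\}$. For nonzero $b\in\Lambda^*$ the function $\sin(b\cdot x/2)$ vanishes on $\Lambda$. Multiplying it by a wide cutoff shows that $|b|\geq2$, so the unit balls centred at $\Lambda^*$ form a packing. The number of points of $\Lambda$ per unit volume is $v_d$ divided by the density of this packing. Hence $2\sqrt3/\pi$ is the best constant that a planar lattice can give. By Proposition~\ref{prop:barrier}, no lattice attains $\rho(m,d)$ when $d\geq2$ and $m$ is large enough.
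\end{enumerate}
\end{remark}

\section{Discussion}\label{sec:discussion}

For univariate smoothing, well placed knots do asymptotically as well as the TDRB smoother in the sense of Definition~\ref{def:match}. For multivariate smoothing they cannot, however much effort goes into the search. The advantage of the eigenbasis is thus real. It can also be modest, since in the plane it amounts to at most $10.3\%$ of the basis functions. We close with three limitations.
\begin{itemize}
\item Constants: Our proof gives a very small value of $c$. We do not know $\rho(m,d)$ exactly for any $d\geq2$. In particular, we do not know whether $\rho(2,2)=2\sqrt3/\pi$.
\item The logarithm: We do not know whether the factor $\log(1/\theta)$ in \eqref{twosided} is necessary.
\item Loss function: As in \citet[Proposition 1]{bach}, accuracy refers to the smoother matrix. For a particular regression function, a smoother with knots may still have the smaller mean squared error.
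\end{itemize}

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Auxiliary results}

We write $J=J_m$, $\rho=\rho(m,d)$, $(f,g)_p=\int_\Omega fg\,p$ with norm $\|\cdot\|_p$, and $I_p=\int_\Omega p^\theta$. The functional $J_l$ is defined as in \eqref{PSS} for every $l\geq0$. A set as subscript restricts the integral. We use four standard facts.

\begin{itemize}
\item[F1)] If $Z$ is unisolvent, every $f\in\BL$ is a sum $s+u$ with $s\in\SZ$ and $u|_Z=0$. Moreover, $\Bm(s,u)=0$ for all $s\in\SZ$ and all $u$ vanishing on $Z$ \citep{duchon}.
\item[F2)] $\BL$ is a Hilbert space under $\langle f,g\rangle_\lambda=(f,g)_n+\lambda\Bm(f,g)$. Let $\iota:\BL\to(\R^n,\|\cdot\|_n)$ be evaluation at the inputs and let $\Pi_\lambda$ be the orthogonal projection onto $\SZ$. Then $\Smat_\lambda=\iota\iota^*$ and $\Smat^Z_\lambda=\iota\Pi_\lambda\iota^*$. In particular, the $\gamma_j$ are the min-max values of $J(f)/\|f\|_n^2$ on $\BL$.
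\item[F3)] Let $h$ be small and let $Q$ be a cube of a grid of mesh $h$ that meets $\Omega$. As $\Omega$ is Lipschitz, the concentric cube $Q^*$ of side $3h$ contains a ball in $\Omega$ of radius proportional to $h$. Let $Y_Q$ be a translated and scaled copy, inside this ball, of a fixed unisolvent set of $M$ points. By the Poincar\'e and Sobolev inequalities, for $x\neq x'$ in $Q^*$,
\[
f(x)^2+\frac{h^{1/2}\{f(x)-f(x')\}^2}{|x-x'|^{1/2}}\leq Ch^{-d}\Big\{\int_{Q^*\cap\Omega}f^2+h^{2m}J_{Q^*}(f)\Big\}.
\]
The integral of $f^2$ can be dropped if $f$ vanishes on $Y_Q$.
\item[F4)] The form $J$ on $H_0^m((0,L)^d)$ has $\{v_d+o(1)\}L^d$ eigenvalues below one, relative to $L^2$, as $L\to\infty$. This is Weyl's law \citep{birman}.
\end{itemize}

Sets $Y_Q$ on a fine grid give $\nu(L)=O(L^d)$ as $L\to\infty$. Subdividing a cube gives $\nu(L')\geq\lfloor L'/L\rfloor^d\nu(L)$. Hence $\rho<\infty$ and $\nu(L)/L^d\to\rho v_d$. By F4), $\rho\geq1$.

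\begin{lemma}[Matching criterion]\label{lem:criterion}
A finite unisolvent set $Z$ matches rank $k$ if and only if
\begin{align}\label{criterion}
\gamma_{k+1}\min_{P\in\Pol}\|u-P\|_n^2\leq J(u)\qquad\text{for all }u\in\BL\text{ with }u|_Z=0 .
\end{align}
\end{lemma}
\begin{proof}
By F2), $Z$ matches rank $k$ if and only if $\gamma_{k+1}\|f\|_n^2\leq J(f)$ whenever $\Pi_\lambda f=0$ for some $\lambda$.

Assume \eqref{criterion} and let $\Pi_\lambda f=0$. Decompose $f$ as in F1) and move the minimizing polynomial into the spline part. This gives $f=s+w$ with $s\in\SZ$, $\Bm(s,w)=0$ and $\gamma_{k+1}\|w\|_n^2\leq J(w)\leq J(f)$. From $\langle f,s\rangle_\lambda=0$ we get $(f,s)_n=-\lambda J(s)\leq0$. Thus $\|f\|_n^2\leq(f,w)_n$, and $\|f\|_n\leq\|w\|_n$ follows.

Conversely, let $Z$ match rank $k$ and let $u|_Z=0$. Put $w=u-P$ with the minimizing $P$, and $s=\Pi_\lambda w$. Since $w$ is orthogonal to $\Pol$ in $(\cdot,\cdot)_n$,
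\[
\|s\|_n^2+\lambda J(s)=(w,s)_n\leq\|w\|_n\{J(s)/\gamma_{M+1}\}^{1/2}.
\]
So $J(s)$ and $\|s\|_n$ tend to zero as $\lambda\to\infty$. Taking the limit in $\gamma_{k+1}\|w-s\|_n^2\leq J(w-s)$ gives \eqref{criterion}.
\end{proof}

\begin{lemma}[Discretization]\label{lem:discrete}
Under B1) and B2), we have $(f,g)_n=(f\circ T_n,g\circ T_n)_p$ and, uniformly in $f\in\BL$,
\[
\|f\circ T_n-f\|_p\leq o(1)\{\|f\|_p+k^{-m/d}J(f)^{1/2}\}.
\]
Moreover, there are $C$ and $l_0$, not depending on $n$, such that
\begin{align}\label{tail}
\sum_{j>l}1/\gamma_j\leq Cl^{1-1/\theta}\qquad\text{for }l\geq l_0.
\end{align}
\end{lemma}
\begin{proof}
The identity holds by the choice of $T_n$. Apply F3) with $h=k^{-1/d}$ and $x'=T_n(x)$, integrate over $x\in Q\cap\Omega$ and sum over $Q$. This gives the first bound with the factor $C(r_n/h)^{1/4}$.

For \eqref{tail}, take $h\asymp l^{-1/d}$ such that the union $Y$ of the sets $Y_Q$ has at most $l$ points. The functions vanishing on $Y$ form a Hilbert space with squared norm $J$, and they satisfy $u(x_i)^2\leq Ch^{2m-d}J(u)$. So the restriction of $\iota$ to this space has squared Hilbert-Schmidt norm at most $Ch^{2m-d}$. The space has codimension at most $l$, so the $j$th squared singular value is at least $1/\gamma_{l+j}$.
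\end{proof}

The next lemma adapts the usual localization proof of Weyl's law to point constraints. It does not use that $p$ integrates to one.

\begin{lemma}[Localization]\label{lem:local}
Let $\Omega$ and $p$ be as in B1), and let $\eps>0$ and $L>0$. For all large $\Gamma$ the following holds.
\begin{enumerate}[i)]
\item There is a unisolvent $Z\subset\Omega$ with $|Z|\leq(\rho+\eps)v_dI_p\Gamma^\theta$ such that $\Gamma\|u\|_p^2\leq J_\Omega(u)$ for all $u\in H^m(\Omega)$ vanishing on $Z$. The same inequality holds on a subspace of codimension at most $(1+\eps)v_dI_p\Gamma^\theta$.
\item $\Omega$ contains at least $(1-\eps)L^{-d}I_p\Gamma^\theta$ disjoint open cubes $Q$ with sides $Lh_Q$, where $\Gamma\inf_\Omega p\leq h_Q^{-2m}\leq\Gamma\inf_Qp$.
\item If $|Z|\leq(\rho-\eps)v_dI_p\Gamma^\theta$, then $J(u)\leq\Gamma\|u\|_p^2$ on an $(M+1)$-dimensional space of functions $u\in H^m_0(\Omega)$ that vanish on $Z$. Without the vanishing condition, this holds on a space of dimension at least $(1-\eps)v_dI_p\Gamma^\theta$.
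\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta>0$ be small. Choose finitely many disjoint closed cubes $D_i\subset\Omega$ such that $\max_{D_i}p\leq(1+\eta)\min_{D_i}p$ and $\Omega'=\Omega\setminus\bigcup_iD_i$ has volume at most $\eta$.

For ii), fill each $D_i$ with a grid of cubes of side $L(\Gamma\min_{D_i}p)^{-1/(2m)}$.

For iii), choose $L$ with $\nu(L)\geq(\rho-\eps/2)v_dL^d$ and apply ii) with a much smaller $\eps$. At most $|Z|/\nu(L)$ cubes contain $\nu(L)$ or more knots, so the number of other cubes tends to infinity. By scaling, each of them supports a nonzero $u$ that vanishes on $Z$ and satisfies $J(u)\leq h_Q^{-2m}\int u^2\leq\Gamma\|u\|_p^2$. The cubes are disjoint, so the inequality extends to linear combinations. For the second claim, use in every cube the eigenfunctions from F4).

For i), fix $\chi\in C_c^\infty((0,1+\eta)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(x-j)^2=1$, and let $L$ be large. For a given $i$ put $h=(\Gamma\max_{D_i}p)^{-1/(2m)}$ and $\chi_j(x)=\chi\{x/(Lh)-j\}$. This function is supported in a cube $Q_j$ of side $(1+\eta)Lh$. Keep the $Q_j$ that meet $D_i$ and call their union $U_i$. For large $\Gamma$ the $U_i$ are disjoint subsets of $\Omega$. In each $Q_j$ place a scaled pinning set with $\nu((1+\eta)L)\leq\rho v_d(1+\eta)^dL^d$ points. This uses at most $(1+\eta)^{d+2}\rho v_dI_p\Gamma^\theta$ points in total. If $u$ vanishes at them, then
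\[
\Gamma\int_{D_i}u^2p\leq h^{-2m}\sum_j\int(\chi_ju)^2\leq\sum_jJ(\chi_ju)\leq(1+\eta)J_{U_i}(u)+C_\eta(Lh)^{-2m}\int_{U_i}u^2 .
\]
The last step uses the Leibniz rule, the bounded overlap of the $Q_j$, and the interpolation inequality
\[
(Lh)^{2(l-m)}J_{l,Q_j}(u)\leq\tau J_{Q_j}(u)+C_\tau(Lh)^{-2m}\int_{Q_j}u^2,\qquad l<m,\ \tau>0 .
\]
Take $L$ so large that the terms with $C_\eta$ add up to at most $\eta\Gamma\|u\|_p^2$.

To treat $\Omega'$, use the grid of mesh $\eta^{1/(2d)}\Gamma^{-1/(2m)}$ and add $Y_Q$ for every cube that meets $\Omega'$. For large $\Gamma$ these are at most $2M\eta^{1/2}\Gamma^\theta$ further points. Extend $u$ to $\widetilde u\in H^m(\R^d)$ with $J(\widetilde u)\leq C\{J_\Omega(u)+\|u\|_p^2\}$. By F3), $\Gamma\int_{\Omega'}u^2p\leq C\eta^{m/d}J(\widetilde u)$. Altogether, for large $\Gamma$,
\[
(1-2\eta)\Gamma\|u\|_p^2\leq(1+\eta+C\eta^{m/d})J_\Omega(u).
\]
Taking $\eta$ small and enlarging $\Gamma$ by a factor close to one proves the first claim. For the second, replace the pinning set in $Q_j$ by the conditions that $\chi_ju$ be orthogonal to the scaled eigenfunctions from F4).
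\end{proof}

\subsection{Proof of Theorem 1 and Corollary 1 (Existence of the limit)}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Define $\Gamma_k$ by $v_dI_p\Gamma_k^\theta=k$ and let $\Gamma$ be a fixed multiple of $\Gamma_k\asymp k^{2m/d}$. By Lemma~\ref{lem:discrete}, uniformly in $u\in\BL$,
\begin{align}
\Gamma\|u\|_p^2\leq J(u)\quad&\Longrightarrow\quad\Gamma\|u\|_n^2\leq\{1+o(1)\}J(u),\label{transfer1}\\
\Gamma\|u\|_p^2\geq J(u)\quad&\Longrightarrow\quad\|u\|_n=\{1+o(1)\}\|u\|_p.\label{transfer2}
\end{align}
The second claims of Lemma~\ref{lem:local} i) and iii), together with the min-max principle, now give
\begin{align}\label{weyl}
\gamma_{k+1}/\Gamma_k\to1 .
\end{align}
Take $\Gamma=(1+\eps)\Gamma_k$ and the set $Z$ of Lemma~\ref{lem:local} i). By \eqref{transfer1} and \eqref{weyl} it satisfies \eqref{criterion} for large $n$. Hence $q_n(k)\leq(\rho+\eps)(1+\eps)^\theta k$.

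Next take $\Gamma=(1-\eps)\Gamma_k$ and any $Z$ with $|Z|\leq(\rho-\eps)(1-\eps)^\theta k$. The $(M+1)$-dimensional space of Lemma~\ref{lem:local} iii) contains a nonzero $u$ that is orthogonal to $\Pol$ in $(\cdot,\cdot)_n$. By \eqref{transfer2} and \eqref{weyl}, this $u$ violates \eqref{criterion} for large $n$. Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampling}]
Lemma~\ref{lem:local} i) and iii) with $p=1$ show that $g_k^{-2}$ is asymptotic to $[k/\{\rho v_d\operatorname{vol}(\Omega)\}]^{1/\theta}$. They give the same for $a_k^{-2}$ with $\rho$ replaced by one. Finally, $m/d=1/(2\theta)$ and $1+c\theta\geq(1+c)^\theta$.
\end{proof}

\subsection{Proof of Theorem 2 (Lower bound)}\label{app:main}

Let $\Xi=(2\pi/L)\mathbb Z^d$, $e_\xi(x)=e^{i\xi\cdot x}$ and $N=v_dL^d$. The spectrum of a trigonometric polynomial $u=\sum_{\xi\in\Xi}\widehat u(\xi)e_\xi$ is the set where $\widehat u\neq0$. We write
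\[
\|u\|^2=\sum_\xi|\widehat u(\xi)|^2,\qquad\mathcal J(u)=\sum_\xi|\xi|^{2m}|\widehat u(\xi)|^2 .
\]
As $L\to\infty$, a fixed shell $\{\alpha<|\xi|\leq\beta\}$ contains $\{\beta^d-\alpha^d+o(1)\}N$ points of $\Xi$.

\begin{proof}
Let $\kappa\in(0,1/200]$ be an absolute constant, to be fixed at the end. In this proof $C$ denotes absolute constants that do not depend on $\kappa$, and $L$ is large in terms of $\kappa$, $m$ and $d$. Put
\[
j_0=\lceil\kappa^{-2}\rceil,\qquad h_j=\kappa^{6+2j}/m\quad(j=1,\dots,j_0),\qquad\phi_0=(\kappa^3/m)^{1/2}.
\]
We show that $\rho\geq1+\kappa dh_{j_0}=1+2\kappa^{7+2j_0}\theta$. Suppose not. Apply Lemma~\ref{lem:local} i) to the unit cube with $p=1$ and $\Gamma=L^{2m}$, and rescale. This gives a set $Z$ with $|Z|\leq(1+\kappa dh_{j_0})N$ such that
\begin{align}\label{pinned}
\mathcal J(u)\geq\|u\|^2\qquad\text{for all }u\in V,
\end{align}
where $V$ is the space of complex trigonometric polynomials vanishing on $Z$. Note that $e_\xi V=V$ for $\xi\in\Xi$.

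\medskip\noindent\emph{Step 1: Cancelling a wave.}
Let $H_j=\{\xi\in\Xi:1<|\xi|\leq1+3h_j\}$. Let $V_j$ consist of the $u\in V$ with spectrum in $H_j\cup\{|\xi|\leq1-\kappa h_j\}$, and write $u=u^++u^-$ accordingly. By \eqref{pinned},
\[
\sum_\xi(1-|\xi|^{2m})|\widehat{u^-}(\xi)|^2\leq\{(1+3h_j)^{2m}-1\}\|u^+\|^2\leq7mh_j\|u^+\|^2,\qquad u\in V_j .
\]
We have $1-(1-x)^{2m}\geq mx$ for $0\leq mx\leq1/2$. Therefore $\|u^-\|^2\leq(7/\kappa)\|u^+\|^2$, and the part of $u^-$ with $|\xi|\leq1-h_j/\kappa$ has squared norm at most $7\kappa\|u^+\|^2$.

In particular $u\mapsto u^+$ is injective on $V_j$. So the codimension of its range in $\operatorname{span}\{e_\xi:\xi\in H_j\}$ is at most
\[
|Z|-\#\{\xi\in\Xi:|\xi|\leq1-\kappa h_j\}\leq3\kappa dh_jN .
\]
Let $P_j$ be the orthogonal projection onto this range. For $\xi\in H_j$ let $u_{j,\xi}$ be the element of $V_j$ with $u_{j,\xi}^+=P_je_\xi$. Then
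\[
u_{j,\xi}=e_\xi+b_{j,\xi}+r_{j,\xi},
\]
where $b_{j,\xi}$ is the part with spectrum in $A_j=\{1-h_j/\kappa<|\cdot|\leq1-\kappa h_j\}$. We have shown that
\begin{align}\label{pieces}
\|u_{j,\xi}\|^2\leq8/\kappa,\qquad\|r_{j,\xi}\|^2\leq7\kappa+\|e_\xi-P_je_\xi\|^2,\qquad\sum_{\xi\in H_j}\|e_\xi-P_je_\xi\|^2\leq3\kappa dh_jN .
\end{align}

\medskip\noindent\emph{Step 2: Averaging.}
Fix a unit vector $\omega$. Draw $j$ uniformly from $\{1,\dots,j_0\}$ and then $a$ uniformly from $[h_j,2h_j]$. Independently of these and of each other, draw $\phi$ uniformly from $[0,\phi_0]$ and $\omega'$ uniformly from the unit vectors orthogonal to $\omega$. This requires $d\geq2$. Put $\vartheta=\omega\cos\phi+\omega'\sin\phi$ and let $\xi\in H_j$ be the point of $\Xi$ nearest to $(1+a)\vartheta$. Writing $\E_\omega$ and $\Prob_\omega$ for this distribution, define
\[
w_\omega=\E_\omega(e_{-\xi}u_{j,\xi})\in V .
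\]
We claim that
\begin{align}\label{thin}
\Prob_\omega(\xi+\zeta\in A_j)\leq C\kappa^2\qquad\text{for every }\zeta\in\Xi .
\end{align}
For large $L$ the event implies $1-2h_j/\kappa\leq|(1+a)\vartheta+\zeta|\leq1$, and hence
\begin{align}\label{event}
-4h_j/\kappa\leq X+a(2+a+2\zeta\cdot\vartheta)\leq0,\qquad X=|\zeta|^2+2\zeta\cdot\vartheta .
\end{align}
Condition on $\omega'$ and write $\zeta\cdot\vartheta=\varrho\cos(\phi-\phi_1)$ with $\varrho\geq0$.
\begin{itemize}
\item If $\varrho\leq1/2$, then $a(2+a+2\zeta\cdot\vartheta)\in[h_j,8h_j]$, so \eqref{event} forces $-X\in[h_j,5h_j/\kappa]$. These intervals are disjoint for different $j$, and $X$ is independent of $j$. The probability is at most $1/j_0\leq\kappa^2$.
\item If $\varrho>1/2$, condition also on $j$ and $a$. Then \eqref{event} confines $\cos(\phi-\phi_1)$ to an interval of length at most $4h_1/\kappa$. The corresponding $\phi$ have measure at most $C(h_1/\kappa)^{1/2}=C\kappa^2\phi_0$.
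\end{itemize}
This proves \eqref{thin}. By the Cauchy-Schwarz inequality and $\|b_{j,\xi}\|^2\leq8/\kappa$,
\[
\|\E_\omega(e_{-\xi}b_{j,\xi})\|^2\leq\sum_\zeta\Prob_\omega(\xi+\zeta\in A_j)\,\E_\omega|\widehat b_{j,\xi}(\xi+\zeta)|^2\leq C\kappa .
\]
Now let $\omega$ have the uniform distribution $\sigma$ on the sphere. Then $\vartheta$ is uniform as well and independent of $(j,a)$. Given $j$, each value of $\xi$ therefore has probability at most $1/(dh_jN)$. By \eqref{pieces}, the mean of $\|r_{j,\xi}\|^2$ is at most $10\kappa$. We conclude that
\begin{align}\label{nearone}
\int\|w_\omega-1\|^2\,d\sigma(\omega)\leq C\kappa .
\end{align}

\medskip\noindent\emph{Step 3: The spectrum of the average.}
Let $|\omega+\zeta|=1+s$ with $s\geq\kappa/d$, and put $z=(\omega+\zeta)/(1+s)$. If $\widehat u_{j,\xi}(\xi+\zeta)\neq0$, then
\[
1+3h_1\geq(\xi+\zeta)\cdot z=1+s+(\xi-\omega)\cdot z .
\]
For large $L$ we have $|\xi-\omega-\omega'\sin\phi|\leq\phi_0^2/2+3h_1$. It follows that $\phi_0|\omega'\cdot z|\geq s-\phi_0^2\geq s/2$. A uniform unit vector in a space of dimension $d-1\geq1$ satisfies $\Prob(|\omega'\cdot z|\geq t)\leq2e^{-(d-1)t^2/2}\leq2e^{-dt^2/4}$. Using $ds\geq\kappa$ and the Cauchy-Schwarz inequality, we obtain
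\begin{align}\label{decay}
|\widehat w_\omega(\zeta)|^2\leq2\exp\Big(-\frac{ms}{16\kappa^2}\Big)\,\E_\omega|\widehat u_{j,\xi}(\xi+\zeta)|^2 .
\end{align}

\medskip\noindent\emph{Step 4: Counting dimensions.}
Attach to each $\eta\in\Xi$ the cube of side $2\pi/L$ centred at $\eta$. Let $\Sigma$ be the set of $\eta$ whose cube lies in the shell $\{1-1/d\leq|x|\leq1+1/d\}$. In each such cube choose a point $x$ at which $\|w_{x/|x|}-1\|^2$ does not exceed its average over the cube. With $\omega=x/|x|$ define $f_\eta=e_\eta w_\omega\in V$. The shell has at most $e$ times the volume of the unit ball, so \eqref{nearone} gives
\begin{align}\label{trace1}
\sum_{\eta\in\Sigma}\|f_\eta-e_\eta\|^2\leq C\kappa N .
\end{align}
Let $R=1+(1+2\kappa)/d$, and let $f^>$ denote the part of $f$ with frequencies of length greater than $R$. For large $L$ we have $|\eta-\omega|\leq(1+\kappa)/d$. If $|\eta+\zeta|>R$, then $s=|\omega+\zeta|-1\geq\kappa/d$ and $|\eta+\zeta|^{2m}\leq(1+s+2/d)^{2m}\leq e^{6ms/\kappa}$. Also $6/\kappa\leq1/(32\kappa^2)$ and $ms\geq\kappa/2$. Thus \eqref{decay} and \eqref{pieces} yield
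\begin{align}\label{trace2}
\mathcal J(f_\eta^>)\leq(16/\kappa)\,e^{-1/(64\kappa)}\leq C\kappa .
\end{align}
For $\alpha\in\mathbb C^\Sigma$ put $f_\alpha=\sum_\eta\alpha_\eta f_\eta$. By \eqref{trace1} and \eqref{trace2}, the nonnegative quadratic form
\[
\alpha\mapsto\Big\|f_\alpha-\sum_\eta\alpha_\eta e_\eta\Big\|^2+\mathcal J(f_\alpha^>)
\]
has trace at most $C\kappa N$. It is therefore at most $|\alpha|^2/100$ on a subspace of codimension at most $100C\kappa N$. Within this subspace we require that $\widehat f_\alpha(\xi)=0$ for $1-1/(10d)<|\xi|\leq R$. The remaining dimension, divided by $N$, is at least
\[
\Big(1+\frac1d\Big)^d-\Big(1-\frac1d\Big)^d-R^d+\Big(1-\frac1{10d}\Big)^d-C\kappa-o(1)\geq\frac9{10}-\frac1e-C\kappa-o(1).
\]
Fix $\kappa$ so small that this is positive, and take a remaining $\alpha\neq0$. Then $\|f_\alpha\|\geq0.9|\alpha|$. Since $2m>d$,
\[
\mathcal J(f_\alpha)\leq\Big(1-\frac1{10d}\Big)^{2m}\|f_\alpha\|^2+\frac{|\alpha|^2}{100}\leq\Big(e^{-1/10}+\frac1{81}\Big)\|f_\alpha\|^2<\|f_\alpha\|^2 .
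\]
As $f_\alpha\in V$, this contradicts \eqref{pinned}.
\end{proof}

\subsection{Proof of Theorem 3 (A single smoothing parameter)}\label{app:single}

We need smooth functions that are orthogonal to $\SZ$ in $L^2$. They will have the form $(-\Delta)^mu$ with $u$ from the following lemma.

\begin{lemma}[Smooth functions vanishing on the knots]\label{lem:smooth}
Let $d\geq2$. There are $\delta>0$ and $L>0$, depending only on $m$ and $d$, with the following property. For every $Z\subset(0,L)^d$ with $|Z|\leq(1+\delta)v_dL^d$ there is a real $u\in C_c^\infty((0,L)^d)$ with $u|_Z=0$ and $J_{3m}(u)<J_{2m}(u)$.
\end{lemma}
\begin{proof}
We use $\Xi$, $e_\xi$, $N$ and $\|\cdot\|$ as in Appendix~\ref{app:main}, and $\|\cdot\|_1$ is the mean absolute value over $(0,L)^d$. Constants may now depend on $m$ and $d$. Let $t>0$ be small, put $w=t^{8m}$ and $\delta=tw$, and let $L$ be large in terms of $t$. Suppose that $J_{3m}(u)\geq J_{2m}(u)$ for all real, and hence all complex, test functions vanishing on $Z$. A dilated bump function shows that there is $R_0=R_0(m,d)$ such that every open subcube of side at least $R_0$ contains a knot.

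Let $u_1,\dots,u_r$ be an orthonormal basis of the trigonometric polynomials that vanish on $Z$ and have spectrum in $\{|\xi|\leq1+\delta\}$. Then $r\geq\{(1+\delta)^d-(1+\delta)-o(1)\}N\geq\delta N$. The function $\Phi=\sum_j|u_j|^2$ has mean $r$, vanishes on $Z$ and has spectrum in $\{|\xi|\leq4\}$. Tile $(0,L)^d$ by cubes $Q$ with a side in $[R_0,2R_0]$. Each contains a zero of $\Phi$, so
\[
\int_Q\Phi\leq C\sup_Q|\nabla\Phi|\leq C\sum_{|\nu|\leq d+1}\int_Q|D^\nu\nabla\Phi|.
\]
Summing and using Bernstein's inequality gives
\begin{align}\label{poincare}
r\leq C\|\nabla\Phi\|_1 .
\end{align}
We show that $\|\nabla\Phi\|_1\leq Ct^{1/2}r$, which is a contradiction for small $t$.

Let $G(\xi,\eta)=\sum_j\widehat u_j(\xi)\overline{\widehat u_j(\eta)}$. This is a projection matrix, so $\sum G(\xi,\xi)=\sum|G(\xi,\eta)|^2=r$. Take $\chi\in C_c^\infty((0,L)^d)$ equal to one on $[1,L-1]^d$, with derivatives bounded independently of $L$. Apply the assumed inequality to each $\chi u_j$ and sum. By Bessel's inequality, $\sum_j|D^\nu u_j|^2\leq CN$ pointwise for $|\nu|\leq3m$. Hence
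\[
\sum_\xi G(\xi,\xi)\,|\xi|^{4m}(|\xi|^{2m}-1)\geq-CN/L\geq-\delta r .
\]
The multiplier $|\xi|^{4m}(|\xi|^{2m}-1)$ is at most $C\delta$ on the spectrum, and at most $-w/C$ where $t^2<|\xi|<1-w$. So the diagonal of $G$ has mass at most $Ctr$ outside
\[
B_0=\{|\xi|\leq t^2\}\qquad\text{and}\qquad B_1=\{1-w\leq|\xi|\leq1+w\}.
\]
Let $u_j^0$ and $u_j^1$ be the parts of $u_j$ with spectrum in $B_0$ and $B_1$, and put $\Phi_{ab}=\sum_ju_j^a\overline{u_j^b}$. The Cauchy-Schwarz inequality gives
\[
\|\nabla(\Phi-\Phi_{00}-2\operatorname{Re}\Phi_{01}-\Phi_{11})\|_1\leq Ct^{1/2}r,\qquad\|\nabla\Phi_{00}\|_1\leq2t^2r .
\]
For $a\in\{0,1\}$, Parseval's identity and the Cauchy-Schwarz inequality give
\[
\|\nabla\Phi_{a1}\|_1^2\leq\sum_\zeta|\zeta|^2\Big|\sum_{\xi\in B_a\cap(B_1+\zeta)}G(\xi,\xi-\zeta)\Big|^2\leq r\max_{|\zeta|\leq4}|\zeta|^2\,\#\{\Xi\cap B_a\cap(B_1+\zeta)\}.
\]
The set $B_0\cap(B_1+\zeta)$ has volume at most $Cwt^{2(d-1)}\leq Cwt^2$. On $B_1\cap(B_1+\zeta)$ with $\zeta\neq0$, the coordinate along $\zeta$ lies in an interval of length $4w/|\zeta|$. Given this coordinate, the squared length of the other $d-1\geq1$ coordinates lies in an interval of length $4w$. So the volume is at most $Cw^{3/2}/|\zeta|\leq Cwt^2/|\zeta|$. Both bounds remain true when $t^2$ and $w$ are doubled, so for large $L$ they also bound the number of lattice points divided by $N$. Therefore $\|\nabla\Phi_{a1}\|_1^2\leq Cwt^2Nr=Ct\delta Nr\leq Ctr^2$, as required.
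\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take $\delta$ and $L$ from Lemma~\ref{lem:smooth} and put $\Gamma=(1-2c_1)\Gamma_k$. If $c_1$ is small, then $|Z|\leq(1+\delta/2)v_dI_p\Gamma^\theta$. By Lemma~\ref{lem:local} ii), and after decreasing $c_1=c_1(m,d)$, at least $c_1k$ of the cubes $Q$ contain at most $(1+\delta)v_dL^d$ knots. In each of them take the scaled function $u_Q$ of Lemma~\ref{lem:smooth} and put $g_Q=(-\Delta)^mu_Q$. Then
\[
J(g_Q)=J_{3m}(u_Q)<h_Q^{-2m}J_{2m}(u_Q)\leq\Gamma\|g_Q\|_p^2,\qquad\int g_Qs=\Bm(u_Q,s)=0\quad(s\in\SZ).
\]
Let $g$ be a linear combination of the $g_Q$ with $\|g\|_p=1$. All error terms below are uniform in $g$, $Z$ and $\lambda$. We have $J(g)\leq\Gamma$, and $\|g\|_n=1+o(1)$ by \eqref{transfer2}. The oscillation of $p$ on the cubes tends to zero, so $|(g,s)_p|\leq o(1)\|s\|_p$ for $s\in\SZ$. With $\mu=1/\Gamma$, Lemma~\ref{lem:discrete} turns this into $(g,s)_n^2\leq o(1)\langle s,s\rangle_\mu$. Identifying $g$ with its vector of values, we get from F2) that $(g,\Smat^Z_\mu g)_n=o(1)$.

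Put $y=g-\Smat_\mu^Zg$. Then $\|y-g\|_n=o(1)$, so these vectors span a space of dimension at least $c_1k$. The matrices $\Smat^Z_\lambda$ have common eigenvectors, with eigenvalues of the form $1/(1+\lambda\gamma)$, $\gamma\in[0,\infty]$. From
\[
\Big(\frac{\mu\gamma}{1+\mu\gamma}\Big)^2\frac1{1+\lambda\gamma}\leq\frac\mu\lambda\cdot\frac1{1+\mu\gamma}
\]
we obtain $(y,\Smat^Z_\lambda y)_n\leq o(1)/(\lambda\Gamma)$. On the other hand, F2) gives
\[
(y,\Smat_\lambda y)_n\geq\frac{(y,g)_n^2}{\langle g,g\rangle_\lambda}\geq\frac{1-o(1)}{1+\lambda\Gamma}.
\]
Since $\lambda\gamma_{k+1}\geq t_0$ and $\Gamma/\gamma_{k+1}\to1-2c_1$, part i) follows by the min-max principle.

For ii), let $\sigma_1\geq\sigma_2\geq\dots\geq0$ be the eigenvalues of $\Smat_\lambda-\Smat^Z_\lambda$. Put $s_j=1/(1+\lambda\gamma_j)$, with $s_j=0$ for $j>n$, and $q=\lfloor(1+c_2)k\rfloor$, where $c_2\leq c_1$. As $\Smat^Z_\lambda$ has rank at most $q$, we have $\sigma_j\geq s_{q+j}$. By i) there is $c_3>0$ with $\sigma_j\geq(1+c_3)s_{k+1}$ for $j\leq c_1k$. So $\sum_{j\leq l}\sigma_j\geq(1+c_3)\sum_{j\leq l}s_{k+j}$ if $l\leq c_1k$. For larger $l$,
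\[
\sum_{j\leq l}\sigma_j\geq\sum_{j\leq l}s_{k+j}+(c_3\lfloor c_1k\rfloor-c_2k)s_{k+1}.
\]
By \eqref{tail}, \eqref{weyl} and $\lambda\gamma_{k+1}\geq t_0$, we have $\sum_{j>k}s_j\leq Cks_{k+1}$. For small $c_2$ it follows that $\sum_{j\leq l}\sigma_j\geq(1+c_2)\sum_{j\leq l}s_{k+j}$ for every $l$. Ky Fan's dominance theorem extends this to all unitarily invariant norms.
\end{proof}

\subsection{Proof of Proposition 1 (The line and the plane)}\label{app:lattice}

\begin{proof}
H\"older's inequality gives $J_l\leq J_m^{l/m}J_0^{1-l/m}$ for $l\leq m$. So a set that pins for one order also pins for all higher orders. For $d=m=1$, Wirtinger's inequality shows that $\pi\mathbb Z$ pins $\R$. Its density is $1/\pi=v_1$, so $\rho(m,1)=1$.

For $d=m=2$, let $\Lambda$ be the lattice whose dual $\Lambda^*$ is hexagonal with minimal distance $2$. Its density is $(2\sqrt3/\pi)v_2$, and we show that it pins $\R^2$. If $u\in H^2(\R^2)$ vanishes on $\Lambda$, Poisson summation gives $\sum_{b\in\Lambda^*}\widehat u(\xi+b)=0$ for almost all $\xi$. We need $\sum_b(|\xi+b|^4-1)|\widehat u(\xi+b)|^2\geq0$. A coset of $\Lambda^*$ has at most one point in the open unit disc. By the Cauchy-Schwarz inequality it therefore suffices to prove
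\begin{align}\label{latticesum}
\sum_{b\neq0}F(\xi+b)\leq\frac1{1-r^4}\qquad\text{for }r=|\xi|<1,\quad\text{where }F(x)=\frac1{|x|^4-1}.
\end{align}
For the six vectors of length $2$ we have $|\xi+b|^2=4+r^2-4r\cos\psi$ at six equally spaced angles $\psi$. Here $F(\xi+b)$ is a power series in $\cos\psi$ with nonnegative coefficients, so its Fourier coefficients in $\psi$ are nonnegative. The sum is thus largest when one angle is zero, and it is at most $1/\{(2-r)^4-1\}+2/8+3/15$.

Next come six vectors of length $2\sqrt3$ and six of length $4$. We always have $|\xi+b|\geq|b|-1$, and $|\xi+b|\geq|b|$ for one of $\pm b$. These vectors contribute at most $3(1/35+1/143+1/80+1/255)<0.16$.

All other vectors have length at least $2\sqrt7$. The unit discs around the corresponding points $\xi+b$ are disjoint and lie in $\{|x|^2>10\}$, where $F$ is subharmonic. Their contribution is at most $\pi^{-1}\int_{|x|^2>10}F=\frac12\log(11/9)<0.11$.

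The left side of \eqref{latticesum} is thus at most $1/\{(2-r)^4-1\}+0.72$. This suffices, because with $s=1-r$,
\[
\frac1{1-r^4}-\frac1{(2-r)^4-1}=\frac{12+2s^2}{16-s^2(2-s^2)^2}\geq\frac34 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition 2 (General upper bound)}\label{app:barrier}

We use the following result of \citet[Theorem 2.3 and Proposition 3.2]{ravichandran}. Let $\bm A$ be a symmetric $n\times n$ matrix, $b>\lambda_{\max}(\bm A)$ and $q<n$. Then one can delete $q$ rows and the same columns so that the largest eigenvalue of the remaining matrix is at most $b-q/\operatorname{tr}\{(b\bm I-\bm A)^{-1}\}$.

\begin{proof}
Let $\bm H$ be the symmetric matrix with eigenvalues $\gamma_j$ whose eigenvectors are the vectors of values of the $\varphi_j$. By F1), $J(u)\geq\bm u^t\bm H\bm u/n$, where $\bm u=\iota u$. Put $q=\lceil\sum_j(\gamma_{k+1}+\tau)/(\gamma_j+\tau)\rceil$. If $q\geq n$, take all inputs as knots. Otherwise apply the above result with $\bm A=-\bm H$ and $b=\tau$. It gives $q$ inputs such that $J(u)\geq\gamma_{k+1}\|u\|_n^2$ whenever $u$ vanishes at them. Adding at most $M$ inputs makes the set unisolvent, and Lemma~\ref{lem:criterion} proves the first claim.

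Now take any design that satisfies B1) and B2), such as a grid in a cube, and let $\tau=t\gamma_{k+1}$. For each $x>0$, B2) also holds with $\lfloor xk\rfloor$ in place of $k$. So \eqref{weyl} gives $\gamma_{\lfloor xk\rfloor+1}/\gamma_{k+1}\to x^{1/\theta}$. By \eqref{tail}, the terms with $j>Ak$ contribute at most $CA^{1-1/\theta}k$ to $q$, which is negligible for large $A$. Theorem~\ref{thm:limit} and bounded convergence yield
\[
\rho\leq\int_0^\infty\frac{1+t}{x^{1/\theta}+t}\,dx=(1+t)\,t^{\theta-1}\frac{\pi\theta}{\sin(\pi\theta)} .
\]
The choice $t=(1-\theta)/\theta$ finishes the proof.
\end{proof}

\end{document}
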